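# Online Packing with Predictions and Free Disposal: The Exact Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms with predictions for general online packing divide the capacity in fixed proportions between the prediction and a worst-case algorithm. They keep fractions $c$ and $r$ of the two guarantees, with $c+r\le 1$. We ask how the capacity should be shared when accepted elements can later be discarded. For monotone subadditive objectives, we show that $(c,r)$ is attainable if and only if
$$\beta_\star\,(c+r-1)\le\sqrt{(1-c)(1-r)},$$
where $1+\beta_\star\approx1.901$ is the competitive ratio of online fractional vertex cover. For linear and submodular packing with column sparsity $k\to\infty$, the same curve is the exact frontier between consistency $c$ and robustness $r/\ln k$, over all algorithms. With $K$ predictions, the optimal consistency is $(1+o(1))\ln\ln K/\ln K$.

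## 1 Introduction

In an online packing problem, elements arrive one at a time and compete for limited resources. An algorithm must decide how much of each element to accept before it sees the next one. It is compared with the best solution in hindsight.

A learned prediction can guide these decisions [12]. The algorithm should then be *consistent*, earning nearly as much as the prediction. It should also be *robust*, keeping a worst-case guarantee whatever the prediction says.

Following the work of Bamas et al. [3] on covering, Thang and Dürr [15] studied this model for packing with non-linear objectives. They give a fixed share of each resource to the prediction and the rest to a primal-dual algorithm. Discussing their ad-auction experiments, they suggest that such a fixed mixture may be costing performance. The later black-box algorithms of Grigorescu et al. [9] also mix in fixed proportions.

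With irrevocable decisions, a fixed split cannot be improved in general. However, many applications, including display advertising [8], allow accepted elements to be discarded. Capacity can then move towards the solution that is doing better, although each move destroys value already collected. *What is the best way to share the capacity in this case, and how much does it gain?* This paper answers that question.

### 1.1 Problem and Model

**Packing problem.** Elements $e=1,2,\dots$ arrive in order. There are $m$ resources of capacity $1$, and $e$ reveals its requirements $b_{i,e}\ge0$ on arrival. A vector $x$ with entries in $[0,1]$ is *feasible* if $\sum_e b_{i,e}x_e\le1$ for all $i$. Each element requires at most $k$ resources, and this *column sparsity* $k$ is known.

**Objective function.** The set function $f$ is monotone, has $f(\emptyset)=0$, and is *subadditive*: $f(S\cup S')\le f(S)+f(S')$. This includes monotone linear and submodular functions. The value of $x$ is the multilinear extension $F(x)=\mathbb E f(R)$, where $R$ contains each $e$ independently with probability $x_e$. The algorithm can evaluate $F$ on the elements that have arrived.

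**Free disposal.** When $e$ arrives, the algorithm sets $x_e$ and may decrease earlier coordinates. It may never increase them. The vector $x$ must be feasible after every step. Algorithms may be randomized, and the input is fixed before their coins are tossed. We write $\mathcal A(I)=\mathbb E F(x)$ for the final value on instance $I$.

**Predictions.** As in [15], each element comes with a bit $x^{\rm pred}_e$. Let $\mathcal P(I)=F(x^{\rm pred})$ if $x^{\rm pred}$ is feasible, and $\mathcal P(I)=0$ otherwise. Let $\mathcal O(I)$ be the fractional optimum. An algorithm is *$c$-consistent* and *$\gamma$-robust* if $\mathcal A(I)\ge\max\{c\,\mathcal P(I),\gamma\,\mathcal O(I)\}$ for every $I$.

**The role of disposal.** Suppose two elements each fill the same resource. The first has profit $1$ and is predicted. The second, if it arrives, has a huge profit. Without disposal, consistency $c$ forces $x_1\ge c$, so the robustness is at most $1-c$.

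This example also shows that Theorem 1 of [15] cannot hold as stated. On this instance it would give consistency $1/(1+\eta)$ with robustness $\Omega(1/\ln(1/\eta))$ as $\eta\to0$. We do not use that theorem.

### 1.2 Approach and Contribution

Let $s_\star\approx1.1997$ be the positive solution of $s\tanh s=1$. Define
$$\beta_\star=\frac{\mathrm e}{2}\sqrt{s_\star^2-1}\approx0.9008,\qquad 
\mathcal R=\Bigl\{(c,r)\in[0,1]^2:\ \beta_\star(c+r-1)\le\sqrt{(1-c)(1-r)}\Bigr\}.$$
We first determine how well two arbitrary solutions can be combined.

**Theorem 1.** *Let $(c,r)\in[0,1]^2$, and let two feasible vectors $y$ and $p$ be revealed online with the elements. An algorithm with free disposal that always guarantees*
$$\mathbb E F(x)\ge\max\{c\,F(p),\ r\,F(y)\}$$
*exists if and only if $(c,r)\in\mathcal R$. The algorithm is integral whenever $y$ and $p$ are. The impossibility holds even for linear objectives and fractional algorithms.*

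In particular, one can keep a fraction $(1+\beta_\star)/(1+2\beta_\star)\approx0.678$ of the better of two solutions, and no more.

An algorithm with predictions need not treat its worst-case component as a black box. Our main result shows that, asymptotically, it gains nothing by doing otherwise.

**Theorem 2.** *Fix $c,r\in(0,1)$. The following hold with free disposal for all sufficiently large $k$.*

*(a) If $\beta_\star(c+r-1)<\sqrt{(1-c)(1-r)}$, there is a $c$-consistent and $(r/\ln k)$-robust algorithm for monotone submodular objectives. For linear objectives it is deterministic.*

*(b) If $\beta_\star(c+r-1)>\sqrt{(1-c)(1-r)}$, no randomized algorithm is $c$-consistent and $(r/\ln k)$-robust, even for linear objectives, coefficients in $\{0,1\}$ and $m=k$ resources.*

The guarantee does not depend on the range of the profits or coefficients. The proof also shows that the optimal ratio without predictions is $(1+o(1))/\ln k$, so $r$ is the fraction of that ratio which survives.

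| Consistency $c$ | $0.5$ | $0.9$ | $0.99$ | $1-\eta$, with $\eta\to0$ |
|---|---|---|---|---|
| $r$ for a fixed split | $0.5$ | $0.1$ | $0.01$ | $\eta$ |
| Optimal $r$ | $0.827$ | $0.377$ | $0.114$ | $(1+o(1))\sqrt\eta/\beta_\star$ |

Our approach sets aside a share $1-c$ of the capacity for $y$ and a share $1-r$ for $p$. Only the remaining share $c+r-1$ moves. We show that managing this share is equivalent to online vertex cover on a complete bipartite graph. For that problem we use the algorithm of Wang and Wong [17] and the recent lower bound of Lu, Xiao and Fang [11]. The constant $\beta_\star$ comes from these two papers.

Theorem 2 needs two further ingredients. One is a primal-dual algorithm that discards almost none of its value. The other is a hard instance on which an algorithm's profit is at most proportional to the capacity it keeps, even when it discards with hindsight.

**Several predictions.** Suppose $K$ predictions are given, and consistency is measured against the best of them. Without disposal, the example above with $K$ rapidly growing profits limits the consistency to $1/K$.

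**Theorem 3.** *With free disposal and $K$ predictions, the optimal consistency for monotone subadditive objectives is $(1+o(1))\ln\ln K/\ln K$. The impossibility holds even for linear objectives.*

### 1.3 Related work

The primal-dual method for online packing is due to Buchbinder and Naor [5]. With free disposal, Tröbst and Udwani [16] obtain the ratio $(1-o(1))/\ln k$ for linear objectives and $0/1$ coefficients. Their matching impossibility result is stated for irrevocable decisions. Chan et al. [6] study submodular objectives under general sparse constraints with disposal. They show that a loss of $\Omega(\log k/\log\log k)$ is unavoidable even for tiny elements. We use the standard device of pricing an element by its marginal value on arrival [4, 6].

Trade-offs better than a fixed mixture are known for particular allocation problems, including ad auctions [13], display ads with free disposal [14] and fractional matching [7]. These results use the bipartite structure of the problem. For general packing constraints, the best previous trade-off we know is the fixed split [9].

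Awerbuch et al. [1] showed how to commit to one of $K$ options at a loss of $O(\log K)$. Azar et al. [2] used this to combine preemptive admission-control algorithms. Theorem 3 improves on the logarithmic loss and identifies the leading constant. Its algorithm uses the perturbed-leader rule [10] as a subroutine.

## 2 Sharing the Capacity between Two Solutions

**Formulation.** Write $y_{\le e}$ for the restriction of $y$ to the first $e$ elements. Define the non-negative marginals
$$a_e=F(y_{\le e})-F(y_{\le e-1}),\qquad a'_e=F(p_{\le e})-F(p_{\le e-1}).$$
After $t$ arrivals, a *suffix* of $y$ is its restriction to $s,\dots,t$ for some $s\le t+1$. Its *credit* is $a_s+\dots+a_t$. Suffixes of $p$ and their credits are defined in the same way.

Taking expectations in the subadditivity inequality gives $F(y_{\le t})\le F(y_{\le s-1})+F(\text{suffix})$. Hence
$$\text{the value of a suffix is at least its credit.}\tag{1}$$

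Fix $(c,r)\in\mathcal R$ and put $\delta=c+r-1$. If $\delta\le0$, we follow $p$ with probability $c$ and $y$ otherwise. So assume $\delta>0$, which implies $c,r<1$. With $\sigma=\sqrt{(1-c)/(1-r)}$, membership in $\mathcal R$ gives
$$\delta\beta_\star/\sigma\le1-r,\qquad \delta\beta_\star\sigma\le1-c.\tag{2}$$

Each element $e$ creates two vertices of a complete bipartite graph. The first is on side $\mathsf Y$ and has weight $\sigma a_e$. The second is on side $\mathsf P$ and has weight $a'_e$. Besides its weight $w_v$, a vertex $v$ has a *level* $\ell_v\in[0,1]$. The level is the probability that the moving share has given up $v$.

**Algorithm.** Levels are set by the water-filling rule of [17]. In the notation of [11], the rule uses the function
$$M(z)=\Bigl(z+\frac{s_\star-1}2\Bigr)^{\frac{s_\star+1}{2s_\star}}\Bigl(\frac{s_\star+1}2-z\Bigr)^{\frac{s_\star-1}{2s_\star}},\qquad 0\le z\le1 .$$
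As a weighted geometric mean of positive affine functions, $M$ is positive and concave. Differentiation and the identity $(s_\star+1)/(s_\star-1)=\mathrm e^{2s_\star}$ give
$$M'(z)\,M(1-z)=1-z,\qquad M(1)=\beta_\star.\tag{3}$$
In particular, $M$ is increasing.

> **Algorithm 1.**
>
> 1. At the start, draw $u$ uniformly from $[0,1]$. Independently choose a mode: *follow $y$* with probability $1-c$, *follow $p$* with probability $1-r$, or *move* with probability $\delta$.
> 2. When a vertex $v$ is created, find the largest $z\in[0,1]$ such that
> $$\sum_{v'\text{ opposite to }v}w_{v'}(z-\ell_{v'})^+\le w_v\,M(1-z).\tag{4}$$
> Raise every opposite level that is below $z$ to $z$, and set $\ell_v=1-z$.
> 3. In the first two modes, output $y$ or $p$ respectively. In the third, call a $\mathsf Y$-vertex *alive* if its level is below $u$, and a $\mathsf P$-vertex *alive* if its level is below $1-u$. Once both vertices of the new element are processed, set $x_e=y_e$ for each living $\mathsf Y$-vertex, $x_e=p_e$ for each living $\mathsf P$-vertex, and $x_e=0$ elsewhere.

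**Lemma 1.** *Algorithm 1 never increases an earlier coordinate. Its output is always a suffix of $y$ or a suffix of $p$.*

*Proof.* Only the third mode needs an argument. Levels never decrease, and the levels of two opposite vertices sum to at least $1$. So all living vertices are on one side, and a dead vertex never revives.

Let $v$ be a new vertex and $v_0$ an older one on the same side. Every opposite level is at least $1-\ell_{v_0}$, so (4) holds at $z=1-\ell_{v_0}$. Hence $\ell_v\le\ell_{v_0}$. Raising levels to a common threshold preserves this order. The living vertices are therefore the most recent ones on their side. ∎

**Lemma 2.** *At all times, $\sum_{v\in\mathsf Y}w_v\ell_v\le\beta_\star\sum_{v\in\mathsf P}w_v$. The same holds with the sides exchanged.*

*Proof.* We adapt the charging argument of [17]. Since $M\le\beta_\star$, it suffices to maintain
$$\sum_{v\in\mathsf Y}w_v\ell_v\le\sum_{v\in\mathsf P}w_vM(\ell_v).$$
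When a $\mathsf P$-vertex is created, the two sides increase by the two sides of (4).

When a $\mathsf Y$-vertex $v$ is created, the left side increases by $w_v(1-z)$. If $z=1$, this is zero and the right side does not decrease. If $z<1$, then (4) is tight by continuity. By concavity and (3), the right side increases by at least
$$M'(z)\sum_{v'\in\mathsf P}w_{v'}(z-\ell_{v'})^+=w_vM'(z)M(1-z)=w_v(1-z).$$
The other inequality is symmetric. ∎

**Lemma 3.** *The expected credit of the output is at least $\max\{cF(p),rF(y)\}$.*

*Proof.* The case $\delta\le0$ is immediate. Otherwise put $Y=F(y)$ and $P=F(p)$. In the third mode, a vertex $v$ is alive with probability $1-\ell_v$.

*Robustness.* By Lemma 2, the living $\mathsf Y$-vertices have expected credit at least $Y-\beta_\star P/\sigma$. By (2), the total expected credit is at least
$$(1-c)Y+(1-r)P+\delta\,(Y-\beta_\star P/\sigma)\ \ge\ (1-c+\delta)Y=rY.$$

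*Consistency.* The living $\mathsf P$-vertices have expected credit at least $P-\beta_\star\sigma Y$. So the total is also at least
$$(1-c)Y+(1-r)P+\delta\,(P-\beta_\star\sigma Y)\ \ge\ cP.\qquad∎$$

A suffix of a feasible vector is feasible. Thus Lemmas 1 and 3, together with (1), prove the positive part of Theorem 1. The same proof works for any downward-closed constraint.

### 2.1 Application to linear and submodular objectives

Let $f$ be monotone submodular and $k\ge3$. Put $\varepsilon=1/\ln k$ and $L=\ln(k/\varepsilon^2)$. We build a vector $y$ with the exponential price update of [5, 15], allowing it to exceed the capacities. Each resource then keeps only its most recent unit of load, which gives a feasible vector $\bar y$.

> **Algorithm 2.** All prices $\alpha_i$ start at $0$. When $e$ arrives:
>
> 1. Let $g_e=\nabla_eF(y_{\le e-1})$.
> 2. While $y_e<1$ and $\sum_ib_{i,e}\alpha_i<g_e$, advance a clock $\tau$ and increase $y_e$ at rate $1$. For each $i$ with $b_{i,e}>0$, increase $\alpha_i$ at rate $L\,(b_{i,e}\alpha_i+\varepsilon g_e/k)$. Let $J_e$ be the clock interval used by $e$.
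> 3. For each resource $i$, let $\tau_i\ge0$ be the earliest time after which $i$ has received load at most $1$.
> 4. For each $e'\le e$, let $\bar y_{e'}$ be the length of $\{\tau\in J_{e'}:\tau\ge\tau_i\text{ whenever }b_{i,e'}>0\}$.

By construction, $\bar y$ is feasible and $\bar y\le y$. The times $\tau_i$ never decrease, so earlier coordinates of $\bar y$ never increase. Multilinearity gives $a_e=g_ey_e$, and hence $F(y)=\sum_eg_ey_e$.

**Lemma 4.** *We have $\sum_i\alpha_i\le(1+\varepsilon)L\,F(y)$ and $\mathcal O(I)\le(2+(1+\varepsilon)L)\,F(y)$.*

*Proof.* During $J_e$, the value $F(y)$ grows at rate $g_e$. By the loop condition and column sparsity, $\sum_i\alpha_i$ grows at rate at most $(1+\varepsilon)Lg_e$. This proves the first bound.

Let $x^*$ be feasible. Draw sets $R$ and $S$ independently, with product distributions given by $y$ and $x^*$. Write $R_e=R\cap\{1,\dots,e-1\}$. Monotonicity and submodularity give
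$$f(S)\le f(R)+\sum_{e\in S}\bigl(f(R_e\cup\{e\})-f(R_e)\bigr).$$
Taking expectations, $F(x^*)\le F(y)+\sum_ex^*_eg_e$. Every element ends with $y_e=1$ or $g_e\le\sum_ib_{i,e}\alpha_i$. Hence $\sum_ex_e^*g_e\le F(y)+\sum_i\alpha_i$, and the second bound follows. ∎

**Lemma 5.** *We have $\sum_eg_e(y_e-\bar y_e)\le2\varepsilon F(y)$.*

*Proof.* Consider a resource with $\tau_i>0$. It receives exactly one unit of load after $\tau_i$. Its price grows by at least $L\alpha_i$ per unit of load, so $\alpha_i(\tau_i)\le\mathrm e^{-L}\alpha_i$, where $\alpha_i$ is the current price. The additive term of the update gives
$$\alpha_i(\tau_i)\ge\frac{L\varepsilon}k\sum_{e:\,b_{i,e}>0}g_e\,\bigl|J_e\cap[0,\tau_i]\bigr|.$$
Every discarded part of an element appears in one of these sums. By Lemma 4,
$$\sum_eg_e(y_e-\bar y_e)\le\frac{k\,\mathrm e^{-L}}{L\varepsilon}\sum_i\alpha_i\le\varepsilon(1+\varepsilon)F(y).\qquad∎$$

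*Proof of Theorem 2(a).* Choose $(c',r')\in\mathcal R$ with $c'>c$ and $r'>r$. Let $p$ agree with $x^{\rm pred}$ while the prediction is feasible, and be zero from its first violation onwards. Then $p$ is feasible and $F(p)\ge\mathcal P(I)$.

Combine $y$ and $p$ as above, with parameters $(c',r')$. Lemmas 1–3 do not need $y$ to be feasible. Whenever a suffix of $y$ is selected, output the same suffix of $\bar y$ instead. The output is then feasible, and earlier coordinates never increase.

For every $x\le y$, submodularity gives
$$F(x)=\sum_ex_e\nabla_eF(x_{\le e-1})\ge\sum_ex_eg_e.$$
By Lemma 5, a suffix of $\bar y$ is therefore worth at least the credit of the corresponding suffix of $y$, minus $2\varepsilon F(y)$. Lemma 3 and (1) yield
$$\mathcal A(I)\ge\Bigl(1-\frac{2\varepsilon}{r'}\Bigr)\max\{c'F(p),\,r'F(y)\}.$$
By Lemma 4, $F(y)\ge\mathcal O(I)/(\ln k+2\ln\ln k+4)$. Both guarantees follow for large $k$.

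For a linear objective, output $\mathbb E[x]$. This vector is feasible, has the same value, and respects the disposal rule. ∎

## 3 Optimality of the Trade-off

**Formulation.** Fix $(c,r)\in(0,1)^2\setminus\mathcal R$ and put $\nu=\sqrt{(1-r)/(1-c)}$. We consider words $\omega$ over the letters $\mathsf Y$ and $\mathsf P$, with letter counts $n_{\mathsf Y}$ and $n_{\mathsf P}$.

A *sharing rule* assigns a number $\theta(\omega)\in[0,1]$ to each non-empty word. This number represents the capacity available to side $\mathsf Y$. For a word of length $t$, let $\theta_s$ be the number assigned to its prefix of length $s$. Define
$$x_j(t)=\begin{cases}\min_{j\le s\le t}\theta_s&\text{if }\omega_j=\mathsf Y,\\ \min_{j\le s\le t}(1-\theta_s)&\text{if }\omega_j=\mathsf P,\end{cases}
\qquad V(\omega)=\nu\sum_{j:\,\omega_j=\mathsf Y}x_j(t)+\sum_{j:\,\omega_j=\mathsf P}x_j(t).$$

We use the following result as a black box.

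**Fact (Lu, Xiao and Fang [11, Property 1]).** *Let $0<\beta<\beta_\star$ and $C\ge0$. There is an integer $H_0$ with the following property. Suppose the vertices of a complete bipartite graph arrive one at a time. Suppose a deterministic online rule maintains non-decreasing levels in $[0,1]$, such that any two opposite levels sum to at least $1$. Then, on some input with at most $H_0$ vertices, the total level of one side exceeds $C$ plus $\beta$ times the number of vertices on the other side.*

A sharing rule need not respect the reserved shares of Algorithm 1. The next lemma shows that this freedom does not help.

**Lemma 6.** *There is an integer $H$ such that every sharing rule has a word of length at most $H$ with*
$$V(\omega)<\max\{c\,n_{\mathsf P},\ r\nu\,n_{\mathsf Y}\}-1.$$

*Proof.* Put
$$\delta=c+r-1>0,\qquad \beta=\frac{\sqrt{(1-c)(1-r)}}{\delta}<\beta_\star,\qquad C=\frac{(2+\nu)\max\{1,1/\nu\}}{\delta}.$$
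Take $H_0$ from the Fact. Let $\zeta=1/H_0$ and $H=H_0+\lceil(\nu+1/\nu)(H_0+1)^2\rceil$. Suppose some rule satisfies
$$V(\omega)\ge\max\{c\,n_{\mathsf P},\ r\nu\,n_{\mathsf Y}\}-1\qquad\text{whenever }|\omega|\le H.\tag{5}$$
Define the deficits
$$D_{\mathsf Y}(t)=\sum_{j:\,\omega_j=\mathsf Y}(r-x_j(t))^+,\qquad D_{\mathsf P}(t)=\sum_{j:\,\omega_j=\mathsf P}(c-x_j(t))^+.$$
We claim that every word of length $t\le H_0$ satisfies
$$\nu D_{\mathsf Y}(t)\le(1-r)n_{\mathsf P}+2+\nu,\qquad D_{\mathsf P}(t)\le(1-c)\nu\,n_{\mathsf Y}+2+\nu.\tag{6}$$

For the first inequality, suppose first that $\theta_t\le r$. Then every $\mathsf Y$-position has $x_j(t)\le r$. Append letters $\mathsf Y$ until the first time $s>t$ with $\theta_s\ge r-\zeta$. If this has not happened after $h$ appended letters, then
$$V\le r\nu\,n_{\mathsf Y}-\nu\zeta h+H_0.$$
By (5), this forces $h\le H_0(H_0+1)/\nu$. So $s$ exists and $s\le H$.

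At time $s$, every $\mathsf P$-position has $x_j(s)\le1-r+\zeta$. The original $\mathsf Y$-positions are each at most $r$ and have total deficit at least $D_{\mathsf Y}(t)$. All appended positions except the last are at most $r$. Therefore, with the counts taken at time $s$,
$$r\nu\,n_{\mathsf Y}-1\le V\le\nu\bigl(r\,n_{\mathsf Y}-D_{\mathsf Y}(t)+1\bigr)+(1-r+\zeta)n_{\mathsf P}.$$
The count $n_{\mathsf P}$ has not changed and $\zeta n_{\mathsf P}\le1$, so the first inequality of (6) follows.

Now suppose $\theta_t>r$. Let $t'<t$ be the last time with $\theta_{t'}\le r$. If there is none, then $D_{\mathsf Y}(t)=0$. Otherwise $D_{\mathsf Y}(t)=D_{\mathsf Y}(t')$, and the previous case applies to the prefix of length $t'$.

The second inequality is proved in the same way, with $1-\theta$ and $c$ in place of $\theta$ and $r$. One appends letters $\mathsf P$, and the bound on $h$ becomes $H_0(\nu H_0+1)$.

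Finally, assign the levels
$$\ell_j=\min\Bigl\{1,\frac{(r-x_j(t))^+}\delta\Bigr\}\ \text{ on side }\mathsf Y,\qquad \ell_j=\min\Bigl\{1,\frac{(c-x_j(t))^+}\delta\Bigr\}\ \text{ on side }\mathsf P.$$
These levels never decrease. Opposite positions satisfy $x_j(t)+x_{j'}(t)\le1$, so their deficits sum to at least $\delta$ and their levels sum to at least $1$. Moreover, $(1-r)/\nu=(1-c)\nu=\beta\delta$. By (6), the total level of each side is thus at most $C$ plus $\beta$ times the size of the other side. This contradicts the Fact. ∎

*Proof of the negative part of Theorem 1.* Since $\mathcal R$ is closed, we may decrease $c$ and $r$ slightly and assume both are in $(0,1)$. Take one resource for each pair $(j,j')\in[H]^2$. Turn a word of length at most $H$ into an instance as follows.

- A letter $\mathsf Y$ at position $j$ is an element of profit $\nu$ that fills all resources $(j,\cdot)$.
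- A letter $\mathsf P$ at position $j'$ is an element of profit $1$ that fills all resources $(\cdot,j')$.

Let $y$ and $p$ select the elements of the first and second kind respectively. Both are feasible.

Given an algorithm, let $\theta(\omega)$ be one minus the expected maximum of its $\mathsf P$-coordinates after $\omega$, where an empty maximum is $0$. Each $\mathsf Y$-coordinate then has expectation at most $\theta(\omega)$, and each $\mathsf P$-coordinate at most $1-\theta(\omega)$. Coordinates never increase, so the expected profit is at most $V(\omega)$. Lemma 6 gives a word on which the guarantee fails. ∎

### 3.1 From two solutions to the offline optimum

To prove Theorem 2(b), we replace each letter $\mathsf Y$ by a random gadget. The gadget is worth about $\nu\ln n$ offline, but at most about $\nu\theta$ to an online algorithm that leaves it capacity $\theta$. It is a triangular instance of the kind used in [5, 16]. We add one resource per batch, which prevents the algorithm from accepting a whole batch and choosing among its elements afterwards.

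**The gadget.** For large $n$, let
$$Q=\lceil\ln^2n\rceil,\qquad T=\lfloor(Q-1)(\ln n-8\ln\ln n)\rfloor.$$
For each $t\in[T]$, draw an index $q_t\in[Q]$ and a label $\lambda_t(i)\in[Q]$ for every *point* $i\in[n]$. All draws are uniform and independent.

The elements arrive in $T$ batches. Batch $t$ has $Q$ elements $(t,q)$, each of profit $\nu/Q$. They all fill one resource private to that batch. Element $(t,q)$ *covers* the points $i$ such that
$$\lambda_t(i)=q\quad\text{and}\quad\lambda_s(i)\ne q_s\ \text{ for all }s<t.$$
The *load* of a point is the sum of $x_e$ over the elements covering it. The elements $(t,q_t)$ are *good*, and the others are *bad*.

**Lemma 7.** *There is a sequence $\varepsilon_n\to0$ with the following properties.*

*(i) The good elements cover disjoint sets of points and have total profit at least $(1-\varepsilon_n)\nu\ln n$.*

*(ii) Let the gadget be independent of the preceding input. Fix any online algorithm and any moment after the gadget has arrived. If a random variable $\vartheta\in[0,1]$ bounds the load of every point at that moment, then the expected profit held from the gadget is at most $\nu(\mathbb E\vartheta+\varepsilon_n)$.*

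*Proof.* Part (i) follows from the construction and $T/Q=(1-o(1))\ln n$.

For (ii), consider first the good elements. At the end of batch $t$, the coordinates of that batch sum to at most $1$ and are independent of $q_t$. Thus $\mathbb E\,x_{(t,q_t)}\le1/Q$, then and at all later times. The good elements contribute at most $\nu T/Q^2=O(\nu/\ln n)$ in expectation.

Call a point a *survivor* if $\lambda_t(i)\neq q_t$ for every $t$. Condition on $q_1,\dots,q_T$. The number of survivors is binomial with mean
$$\mu=n(1-1/Q)^T\ge n\,\mathrm e^{-T/(Q-1)}\ge\ln^8n.$$
The number of survivors covered by a given bad element is binomial with mean $\mu/(Q-1)\ge\ln^6n$.

Put $\xi=1/\ln n$. There are $O(\ln^5n)$ of these counts. By Chernoff's inequality and a union bound, all of them are within a factor $1\pm\xi$ of their means with probability at least $1-1/n$. On this event, summing the loads of the survivors gives
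$$\frac{(1-\xi)\mu}{Q-1}\sum_{e\text{ bad}}x_e\le(1+\xi)\,\mu\,\vartheta .$$
The bad elements then contribute at most $\nu\vartheta(1+\xi)/(1-\xi)$.

The private resources always limit the profit to $\nu T/Q$. So the complementary event contributes $O(\nu\ln n/n)$ in expectation. ∎

Take a single gadget and treat its points as resources. Lemma 7 shows that no algorithm with free disposal has ratio above $(1+o(1))/\ln k$. By Lemmas 4 and 5, the vector $\bar y$ matches this bound.

*Proof of Theorem 2(b).* Take $H$ from Lemma 6 and $n=\lfloor k/(2H^2)\rfloor$. Create resources $(j,j',i)\in[H]^2\times[n]$, together with $HT$ private batch resources. For large $k$ there are at most $k$ resources in total, and we pad with unused ones. Also $\ln n=(1-o(1))\ln k$.

Turn a word of length at most $H$ into a random instance as follows.

- A letter $\mathsf Y$ at position $j$ is a fresh independent gadget. An element covering point $i$ fills the resources $(j,j',i)$ for all $j'$. No element of the gadget is predicted.
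- A letter $\mathsf P$ at position $j'$ is one predicted element of profit $1$. It fills the resources $(j,j',i)$ for all $j$ and $i$.

The prediction is feasible, and so is the set of all good elements. Every outcome therefore satisfies
$$\mathcal P(I)=n_{\mathsf P},\qquad\mathcal O(I)\ge(1-\varepsilon_n)\,\nu\,n_{\mathsf Y}\ln n.$$

Consider a $c$-consistent and $(r/\ln k)$-robust algorithm. After each letter, let $\vartheta$ be one minus its largest $\mathsf P$-coordinate. Feasibility bounds the load of every point of every gadget by $\vartheta$. Define the sharing rule $\theta(\omega)=\mathbb E\vartheta$, where the expectation is over the gadgets and the algorithm's coins.

Fix a word of length $t\le H$. For a gadget at position $j$, apply Lemma 7(ii) after each letter $s\in\{j,\dots,t\}$. The profit held from the gadget never increases, so its final expectation is at most $\nu(x_j(t)+\varepsilon_n)$. Likewise, a $\mathsf P$-element at position $j$ contributes at most $x_j(t)$ in expectation. Hence
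$$V(\omega)+H\nu\varepsilon_n\ \ge\ \mathbb E\,\mathcal A(I)\ \ge\ \max\Bigl\{c\,n_{\mathsf P},\ (1-\varepsilon_n)\frac{\ln n}{\ln k}\,r\nu\,n_{\mathsf Y}\Bigr\}.$$
Since $H$ does not depend on $k$, this contradicts Lemma 6 for large $k$. ∎

## 4 Several Predictions

**Problem.** We receive predictions $p^1,\dots,p^K$. As before, we truncate each at its first violation, so all are feasible. Let $V_i(t)=F(p^i_{\le t})$, and interpolate linearly between integer times. Each $V_i$ is continuous and non-decreasing, with $V_i(0)=0$. It is known on $[0,e]$ when element $e$ arrives.

### 4.1 The algorithm

We describe the algorithm in continuous time. It holds at most one *run*, which consists of an index $i$ and an interval $[s,s']$. As time passes, it may prolong its run, freeze it for good, or replace it by a run starting at the current time.

At integer times it outputs $p^i$ restricted to the elements $\lfloor s\rfloor+1,\dots,\lceil s'\rceil$. This output is feasible and respects the disposal rule. By (1), its value is at least the *gain* $V_i(s')-V_i(s)$ of the run.

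The idea is to make many short attempts at an unusually large gain, and to keep the first one that succeeds. Fix $\varepsilon\in(0,1)$ and $K\ge3$. Put
$$q=(\ln K)^{1-\varepsilon},\qquad\Phi_\lambda(t)=\frac1K\sum_{i=1}^K\mathrm e^{\lambda V_i(t)}.$$

**Attempts.** An *attempt* with parameter $\lambda>0$ draws fresh independent exponential variables $Z_1,\dots,Z_K$ of mean $1$. It follows the index maximizing $\mathrm e^{\lambda V_i(t)}/Z_i$, and starts a new run whenever this leader changes. Since the $V_i$ are piecewise linear, there are almost surely finitely many changes.

The attempt ends as soon as $\Phi_\lambda$ has grown by a factor $2q$. It *succeeds* if the run held at that moment has gain at least $(\ln q)/\lambda$.

> **Algorithm 3.**
>
> 1. Draw $u$ uniformly from $[0,1)$, and let $\lambda_j=\mathrm e^{-\varepsilon(j+u)}$ for $j\in\mathbb Z$.
> 2. Start epoch $j$ when $\ln\Phi_{\lambda_j}$ first reaches $\varepsilon\ln K$, and discard the current run.
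> 3. During epoch $j$, make consecutive attempts with parameter $\lambda_j$. At the first success, freeze the run and keep it until the next epoch.

Epochs start in increasing order of $j$. If several start during the arrival of one element, only the last has to be simulated.

**Lemma 8.** *An attempt that reaches its end succeeds with probability at least $1/(2q)$.*

*Proof.* The interval $[s,t]$ of the attempt does not depend on its variables $Z_i$. Let $W_i=\mathrm e^{\lambda V_i(t)}$ and $W=\sum_iW_i$. Let $G$ be the set of indices with $V_i(t)-V_i(s)\ge(\ln q)/\lambda$. Then
$$\sum_{i\notin G}W_i\le q\sum_i\mathrm e^{\lambda V_i(s)}=W/2 .$$
Let $B_i$ be the event that $W_i/(qZ_i)>W_j/Z_j$ for all $j\ne i$. These events are disjoint because $q\ge1$, and
$$\Pr[B_i]=\frac{W_i/q}{W_i/q+\sum_{j\neq i}W_j}\ge\frac{W_i}{qW}.$$

Suppose $B_i$ occurs for some $i\in G$. Choose $s'\in[s,t]$ with $V_i(s')=V_i(t)-(\ln q)/\lambda$. For all $\tau\in[s',t]$ and $j\neq i$,
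$$\frac{\mathrm e^{\lambda V_i(\tau)}}{Z_i}\ge\frac{W_i}{qZ_i}>\frac{W_j}{Z_j}\ge\frac{\mathrm e^{\lambda V_j(\tau)}}{Z_j}.$$
So $i$ leads throughout $[s',t]$, and the attempt succeeds. Summing $\Pr[B_i]$ over $i\in G$ gives the bound. ∎

*Proof of Theorem 3, positive part.* Let $t$ be the final time, and assume $V^*=\max_iV_i(t)>0$. The function $\psi(\lambda)=\ln\Phi_\lambda(t)$ is convex and strictly increasing. It satisfies $\psi(0)=0$ and $\psi(\lambda)\ge\lambda V^*-\ln K$. Hence the solution of $\psi(\lambda^*)=\varepsilon\ln K$ obeys
$$\lambda^*\le(1+\varepsilon)\ln K/V^*.$$

The current epoch is the largest $j$ with $\lambda_j\ge\lambda^*$. Its parameter is $\lambda_j=\lambda^*\mathrm e^{\varepsilon u'}$, where $u'$ is uniform in $[0,1)$. With probability $1-\varepsilon$ we have $u'\ge\varepsilon$. In that case convexity gives
$$\psi(\lambda_j)\ge\mathrm e^{\varepsilon^2}\psi(\lambda^*)\ge\varepsilon\ln K+\varepsilon^3\ln K.$$
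The epoch has then lasted long enough for $N=\lfloor\varepsilon^3\ln K/\ln(2q)\rfloor$ attempts.

Given $u$, the intervals of these attempts are fixed and their coins are independent. By Lemma 8, all of them fail with probability at most $\mathrm e^{-N/(2q)}$, which tends to $0$ as $K\to\infty$. If one succeeds, the algorithm holds a gain of at least $(\ln q)/\lambda_j$. Therefore
$$\mathcal A(I)\ge(1-o(1))\,\frac{(1-\varepsilon)^2}{(1+\varepsilon)\,\mathrm e^{\varepsilon}}\cdot\frac{\ln\ln K}{\ln K}\;V^*,$$
where the $o(1)$ term does not depend on the instance. Since $\varepsilon$ is arbitrary, the claim follows. ∎

### 4.2 A matching bound

*Proof of Theorem 3, negative part.* Let $T=\lfloor\log_2K\rfloor$ and $h=\lceil\log_2T\rceil$. Let $S_1=[2^T]$, and let $S_{t+1}$ be a uniformly random half of $S_t$. In round $t=1,\dots,T$, an element $(i,t)$ of profit $1$ arrives for each $i\in S_t$. Only prediction $i$ selects it.

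There is one resource for each map $\phi:[2^T]\to[T]$, and $(i,t)$ fills it when $\phi(i)=t$. Every prediction is feasible, and the best has value $T$. Every feasible vector satisfies
$$\sum_i\max_tx_{(i,t)}\le1.\tag{7}$$

Call $(i,t)$ *lasting* if $t+h\le T$ and $i\in S_{t+h}$. Each prediction has at most $h$ elements that are not lasting. By (7), all such elements together contribute at most $h$.

At the end of round $t$, the coordinates of that round sum to at most $1$. Given the history, each of its elements is lasting with probability at most $2^{-h}$. Coordinates never increase, so lasting elements contribute at most $T2^{-h}\le1$ in expectation.

The consistency is therefore at most $(h+1)/T=(1+o(1))\ln\ln K/\ln K$. ∎

## 5 Conclusion

Free disposal replaces the linear trade-off of a fixed split by the boundary of $\mathcal R$. Giving up a fraction $\eta$ of the predicted value then preserves about $1.11\sqrt\eta$ of the worst-case guarantee, rather than $\eta$.

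Our algorithms for non-linear objectives are randomized, and we do not know the frontier for a deterministic fractional solution evaluated by the multilinear extension. The exact constant for three predictions also remains open, as does the frontier when discarding carries a fee.
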